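# THE PARETO RATCHET: THE EXACT CAPACITY OF SAFE WRITING IN STREAMING GRADIENT MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A write to a shared memory is Pareto-safe if it helps the incoming item and hurts no earlier one. We determine how many random facts such writes can store in $P$ bounded parameters, even with unlimited replay and computation. A linear memory holds $2P$ facts offline, but exact safety leaves only $P$. If a write may lower each old score by $\tau/\sqrt P$ times its own gain, where $\tau>0$, the capacity per parameter is the minimum of Gardner's capacity and an explicit function $\alpha_*(\tau)$. This function rises from $1$ at $\tau=0$ to $2$ at $\tau=1/\sqrt2$. On that range it is also the exact small-margin capacity of every smooth Gaussian dot-product memory with a nonzero linear part, for writes that are short and non-collapsing. The obstruction is a ratchet: beyond the threshold, safe writes must raise the average old score, and a bounded state cannot sustain the rise.

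## 1 INTRODUCTION

Gradient-descent memories encode a stream by repeatedly optimizing one bounded state (Behrouz et al., 2024; Kuratov et al., 2026). New writes can damage old content. A common defence is to allow only updates that increase no earlier loss, or increase it by a small tolerance (Lopez-Paz & Ranzato, 2017; Farajtabar et al., 2020).

ParetoMem (Anonymous, 2027) makes this defence its organizing principle. It defines an oracle write that respects every past objective, and approximates the oracle with stale gradients and slack. Its authors observe that any protection must cost plasticity, but their guarantees concern single steps and short windows. They leave open how much a safe writer can ultimately store, and how much slack it needs.

One might expect ideal protection to cost no capacity. In a linear memory, a direction that improves all facts at once exists up to $2P$ facts (Cover, 1965). The difficulty is cumulative. Safety makes interference one-sided, so it adds up over writes unless it can be cancelled exactly. We call this the **Pareto ratchet**.

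We locate the load at which the ratchet engages. We prove (i) an *impossibility theorem* whose threshold does not depend on the memory's nonlinearity; (ii) a *matching writer*, whose interference is bounded below and has mean exactly zero; and (iii) two *separations*: nearest-point projection exhausts the state after $O(P^{2/3})$ facts, and offline capacity can exceed safe capacity by any constant factor. To our knowledge, the best previous bounds for safe writing were the offline capacity from above and the pseudo-inverse rule from below.

## 2 BACKGROUND AND PROBLEM FORMALIZATION

**The memory.** The state $M$ lies in the unit ball $\mathbb B\subset\mathbb R^P$. Fact $s$ has a score $f_s(M)$, the signed logit of its correct value. Its loss is any strictly decreasing function of the score, such as cross-entropy. We model an unstructured frozen backbone by

$$f_s(M)=\sum_{j\ge1}\sqrt{c_j}\,\langle G_{s,j},M^{\otimes j}\rangle,\qquad 0<\sum_j j^3\sqrt{c_j}<\infty, \tag{1}$$

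where the tensors $G_{s,j}$ have independent standard Gaussian entries. The covariance is $\chi(\langle M,M'\rangle)$, with $\chi(q)=\sum_jc_jq^j$. The *linear memory* $f_s(M)=\langle a_s,M\rangle$ is the case $\chi(q)=q$.

**The streaming protocol.** Write $\delta_t=M_t-M_{t-1}$, and call $r_t=f_t(M_t)-f_t(M_{t-1})$ the *gain* of write $t$. Fix a margin $\kappa>0$ and a tolerance $\tau\ge0$.

- **(A1) Online and bounded.** $M_0=0$, and $M_t\in\mathbb B$ depends only on $f_1,\dots,f_t$ and private randomness.
- **(A2) Recall.** $f_s(M_t)\ge\kappa$ for all $s\le t$.
- **(A3) $\tau$-safety.** $r_t\ge0$, and $f_s(M_t)-f_s(M_{t-1})\ge-\tau r_t/\sqrt P$ for all $s<t$.

The case $\tau=0$ is Pareto safety. In the linear memory, a plain gradient write changes an old score by about $Zr_t/\sqrt P$, with $Z\sim N(0,1)$. Thus $\tau$ counts standard deviations of unfiltered interference. The writer may keep and re-read every past fact.

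A writer is *regular* if $\|\delta_t\|\le\min\{\rho_P,\Lambda r_t/\sqrt P\}$ for some constant $\Lambda$ and some sequence $\rho_P\to0$. Gradients have norm of order $\sqrt P$, so this says that writes are short and keep a constant fraction of a gradient step's efficiency.

**Definition 1 (Safe capacity).** $\alpha(\kappa,\tau)$ is the supremum of the loads $\alpha$ at which some writer is regular and satisfies (A1)–(A3) for $\lfloor\alpha P\rfloor$ facts, with probability tending to one as $P\to\infty$.

**The offline benchmark.** In the linear memory, the probability that some state in $\mathbb B$ recalls $\lfloor\alpha P\rfloor$ facts tends to one below

$$\alpha_G(\kappa)=1/\mathbb E(\kappa-Z)_+^2$$

and to zero above it (Gardner, 1988; Shcherbina & Tirozzi, 2003; Stojnic, 2013). As $\kappa\downarrow0$, this tends to Cover's value $2$.

## 3 THE CAPACITY OF SAFE WRITING

### 3.1 One Curve Relates Tolerance to Capacity

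Let $\Phi$ be the standard normal distribution function. For $\alpha>1$, define

$$\tau_c(\alpha)=\sqrt{\frac{\mathbb E(Z-b)_+}{\alpha\,\mathbb E(b-Z)_+}},\qquad b=\Phi^{-1}(1/\alpha). \tag{2}$$

This function increases from $0$ to $\infty$ (Lemma D.1). Let $\alpha_*$ be its inverse, with $\alpha_*(0)=1$.

| Facts per parameter $\alpha$ | 1 | 1.1 | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|---|---|
| Critical tolerance $\tau_c(\alpha)$ | 0 | 0.167 | 0.306 | 0.475 | 0.603 | $1/\sqrt2$ |

**Theorem 2 (Safe capacity).**

(a) *Every memory (1) satisfies $\alpha(\kappa,\tau)\le\alpha_*(\tau)$ for all $\kappa>0$ and $\tau\ge0$.*

(b) *If $c_1>0$ and $0\le\tau\le1/\sqrt2$, then $\lim_{\kappa\downarrow0}\alpha(\kappa,\tau)=\alpha_*(\tau)$.*

(c) *For the linear memory and all $\kappa,\tau>0$,*

$$\alpha(\kappa,\tau)=\min\{\alpha_G(\kappa),\ \alpha_*(\tau)\}.$$

*Part (c) also holds when regularity is dropped from Definition 1.*

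### 3.2 Why Protection Ratchets

Consider a linear memory at load $\alpha>1$. A Gaussian comparison argument shows that a $\tau$-safe write with gain $r$ raises the average old score by at least about $(\tau_c(\alpha)-\tau)r/\sqrt P$. A constant fraction of incoming facts need gain at least $\kappa$. If $\tau<\tau_c(\alpha)$, the average therefore rises by order $\sqrt P$ over order $P$ writes. On $\mathbb B$, however, it is bounded by a constant.

> **Takeaway 1 — Exact safety allows one fact per parameter (Thm. 3).** Replay, fresh gradients and computation do not change this. In the linear memory, passing $\alpha_*(\tau)$ forces the margin down to $e^{-\Omega(\sqrt P)}$.

In a nonlinear memory, the writer can seek states where the Jacobian is atypical. We show that escaping the ratchet would require many exceptional writes near one state. This is unlikely enough to rule out at all states simultaneously.

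### 3.3 Algorithmic Realization

The matching writer reshapes Gaussian interference $Z$ into approximately $(Z-b)_+-\mathbb E(Z-b)_+$, which is bounded below and centered. We then enforce both properties exactly, for every old fact. Interference becomes a martingale, and a weak pull toward a feasible state controls it (Algorithm 1).

> **Takeaway 2 — Centered interference attains the threshold (Thm. 4).** Tolerance $1/\sqrt2$ recovers all of Cover's capacity, and no smaller tolerance does.

Projecting onto the nearest admissible direction removes harmful interference and keeps helpful interference. The resulting bias matters long before the load reaches one.

> **Takeaway 3 — Projection and expressivity can both mislead (Prop. 5).** The projection rule reaches the boundary of $\mathbb B$ after $O(P^{2/3})$ facts. Some memories hold arbitrarily many facts per parameter offline and still obey Theorem 2(a).

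## 4 CONCLUSION

Pareto safety has a capacity cost that remains when staleness and buffer limits are removed. For random facts, Eq. (2) gives that cost exactly. Slack therefore has a second role besides absorbing stale evidence: it lets interference average to zero.

## A NOTATIONS AND RELATED WORK

**Notations.** Vector inequalities are coordinatewise, and matrix norms are operator norms unless marked. "W.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $P$ and may change between lines. We write $\theta(b)=\mathbb E(Z-b)_+$ and $\mu(b)=\mathbb E(b-Z)_+=b+\theta(b)$.

**Storage capacity.** The Cover–Gardner theory asks whether a good state exists, and Barnfield et al. (2026) give sharp thresholds for linear associative memories. We additionally constrain the route to the state. The pseudo-inverse rule (Personnaz et al., 1985) holds old scores fixed and stores at most $P$ facts. Our writer for $\tau=0$ is a perturbation of it.

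**Continual learning.** The lower bounds of Dagan et al. (2019), Chen et al. (2022) and Xu (2027) arise from limits on retained information. Ours allow the writer to retain everything.

**Techniques.** Model (1) follows the random-equation model of Montanari & Subag (2023). Stojnic (2013) applied Gordon's inequality to perceptron capacity. El Alaoui & Sellke (2022) and Montanari & Zhou (2024) use message passing to shape Gaussian projections. Lemma D.3 is a Kashin-type argument in the spirit of Lyubarskii & Vershynin (2010). Ramsey extraction of equal overlaps appears in Gamarnik & Kızıldağ (2023).

## B ALGORITHM

Normalize $c_1=1$. Let $a_s=\nabla f_s(0)$, $R=\log P$ and $\beta=1/(R\sqrt P)$. At time $t$, put $M=M_{t-1}$, $F=(f_s)_{s<t}$, $h=F(M)$, $A=DF(0)$ and $J=DF(M)$. To apply Lemmas D.3 and D.6, pad $A$ and $J$ with the same independent Gaussian rows, and pad $d$ with zeros. The remaining constants are fixed in Section D.3.

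**Algorithm 1** Centered WRITE of fact $t$, for $\tau>0$

1. Choose a target $M^*$ for the old facts as in Lemma D.4.
2. Apply Lemma D.3 with $S=\emptyset$ and $d=AM^*-h-J(M^*-M)$ to get $e$. Set $m=M^*-M+e$.
3. Take the map $v(\cdot)$ of Lemma D.6 for $J$. Set $\delta^\circ=(R/\sqrt P)\,v(a_t)+\beta m$.
4. Apply Lemma D.3 with $S=\emptyset$ and $d=h+J\delta^\circ-F(M+\delta^\circ)$ to get $e'$.
5. Set $M_t=M+\delta^\circ+e'$.

For the linear memory, $J=A$ and $e=e'=0$, so the gradients recorded at write time suffice.

## C STANDING SETUP AND CITED TOOLS

**(T1) Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$, in a given direction, with probability at most $e^{-x^2/2L^2}$. The $x$-neighbourhood of a set of measure at least $1/2$ has measure at least $1-e^{-x^2/2}$. For an $m\times P$ standard Gaussian matrix $A$, all unit $\lambda$ satisfy $\big|\|A^\top\lambda\|-\sqrt P\big|\le\sqrt m+x$ with probability at least $1-2e^{-x^2/2}$.

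**(T2) Gordon's inequality** (Gordon, 1985). Let $G,g,h,Z$ be independent and standard Gaussian, and let $\psi$ be continuous. For $u,\ell$ ranging over compact sets,

$$\mathbb E\min_u\max_\ell\big[\ell^\top Gu+Z\|\ell\|\|u\|+\psi(u,\ell)\big]\ge\mathbb E\min_u\max_\ell\big[\|u\|\langle g,\ell\rangle+\|\ell\|\langle h,u\rangle+\psi(u,\ell)\big].$$

**(T3) State evolution** (Bayati & Montanari, 2011; Javanmard & Montanari, 2013; Berthier et al., 2020). Let $A\in\mathbb R^{N\times P}$ and $a\in\mathbb R^P$ be independent and standard Gaussian, with $N/P\to\alpha$. Let $\varphi$ be Lipschitz and nonconstant, with $w^2+\alpha\mathbb E\varphi(Z)^2=1$. Start from $v^0=a/\sqrt P$ and $z^0=Av^0$, and iterate

$$v^{j+1}=\frac{wa}{\sqrt P}+\frac{A^\top\varphi(z^j)}{P}-\alpha\,\mathbb E\varphi'(Z)\,v^j,\qquad z^{j+1}=Av^{j+1}-\varphi(z^j). \tag{3}$$

For fixed $m$, the empirical law of the rows of $(z^0,\dots,z^m)$ converges in $W_2$, in probability, to a centered Gaussian vector $(Z_0,\dots,Z_m)$. Its covariances are the limits of $\langle v^i,v^j\rangle$, and they satisfy

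$$C_{00}=1,\qquad C_{0,j+1}=w,\qquad C_{i+1,j+1}=w^2+\alpha\mathbb E\varphi(Z_i)\varphi(Z_j).$$

Two runs with the same $A$ and independent $a$ converge jointly. Their cross-covariances start at zero and obey the same recursion without the term $w^2$.

**(T4) Martingales** (Pinelis, 1994). A sum of Hilbert-space martingale differences with norms at most $b_i$ has norm at least $x$ with probability at most $2\exp(-x^2/(2\sum b_i^2))$.

All selections below are taken to be measurable.

## D TAKEAWAYS: FORMAL STATEMENTS AND PROOFS

### D.1 Preliminary lemmas

**Lemma D.1 (The threshold).** *We have $\mathbb E[Z(b-Z)_+]=-\Phi(b)$ and $\operatorname{Var}(b-Z)_+=\Phi(b)-\theta\mu$. The function $\tau_c$ is a continuous increasing bijection from $(1,\infty)$ to $(0,\infty)$, and $\tau_c(2)=1/\sqrt2$.*

*Proof.* Integration by parts gives the first identity. Hence $\mathbb E(b-Z)_+^2=b\mu+\Phi(b)$, and subtracting $\mu^2=\mu(b+\theta)$ gives the second.

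Next, $\tau_c^2=\theta\cdot(\Phi/\mu)$. The factor $\theta$ decreases strictly from $\infty$ to $0$ in $b$. The positive factor $\Phi/\mu=(\log\mu)'$ is nonincreasing, because $\mu=\int_{-\infty}^b\Phi$ is log-concave. Finally, $b$ decreases in $\alpha$, and $\theta(0)=\mu(0)$. □

**Lemma D.2 (Derivatives).** *Let $F=(f_s)_{s\le\alpha P}$ and $L=(2+\sqrt\alpha)\sum_jj^3\sqrt{c_j}$. W.h.p., for all $M,M'\in\mathbb B$,*

$$\|DF(M)\|\le L\sqrt P,\qquad\|DF(M)-DF(M')\|\le L\sqrt P\,\|M-M'\|.$$

*The same holds for $F(M)-DF(0)M$, with the sum in $L$ restricted to $j\ge2$.*

*Proof.* Stack the tensors $G_{s,j}$ over $s$ to form a $(j+1)$-linear form. Since $1-\prod q_i\le\sum(1-q_i)$ for $q_i\in[-1,1]$, the Sudakov–Fernique inequality bounds its expected maximum over unit vectors by $(\sqrt\alpha+j)\sqrt P$. By (T1), w.h.p. these maxima are at most $(\sqrt\alpha+2j)\sqrt P$ for every $j$. First and second derivatives contribute factors of at most $j$ and $j^2$. □

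**Lemma D.3 (Correction).** *Let $A$ be standard Gaussian with $N=\lceil\alpha P\rceil$ rows. There are $\delta_0,C_1>0$ such that the following holds with probability $1-e^{-cP}$. Whenever $\|J-A\|\le\sqrt P/4$, $|S|\le\delta_0P$ and $d\in\mathbb R^N$, some $e$ satisfies*

$$(Je)_S=d_S,\qquad\max\{\|e\|,\|Je-d\|_\infty\}\le C_1\|d\|/\sqrt P.$$

*Proof.* For small $\delta_0$, (T1) and a union bound over supports give $\|J\|\le C\sqrt P$, and $\|J^\top\lambda\|\ge\sqrt P\|\lambda\|/2$ for every $3\delta_0P$-sparse $\lambda$.

Given any $\lambda$, let $T$ consist of $S$ and the $\lceil\delta_0P\rceil$ coordinates outside $S$ of largest magnitude. Then $\|\lambda_{T^c}\|\le\|\lambda_{S^c}\|_1/\sqrt{\delta_0P}$. Applying the sparse bound to $\lambda_T$ gives

$$\sqrt P\|\lambda\|\le C_1\big(\|J^\top\lambda\|+\|\lambda_{S^c}\|_1\big).$$

The bracket is the support function of $J\mathbb B+\{x:x_S=0,\ \|x\|_\infty\le1\}$. This convex set therefore contains the ball of radius $\sqrt P/C_1$. Rescaling proves the claim. □

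**Lemma D.4 (Targets).** *Let $\alpha<\alpha_G(\kappa)$, and let $A$ be standard Gaussian with $n=\lfloor\alpha P\rfloor$ rows. There are $\zeta,H_0>0$ such that w.h.p. some $M^*$ has $\|M^*\|\le1-3\zeta$ and $AM^*\in\mathcal B:=[\kappa+3\zeta,H_0]^n$.*

*Proof.* Put $\varrho=1-3\zeta$. Choose $\zeta$ small and $H_0$ large so that $\alpha\,\mathbb E\operatorname{dist}(\varrho Z,[\kappa+3\zeta,H_0])^2<\varrho^2$. By separation, it suffices that

$$Y=\min_{\|\lambda\|=1}\max_{\|M\|=\varrho}\Big[\langle\lambda,AM\rangle-\min_{x\in\mathcal B}\langle\lambda,x\rangle\Big]$$

be positive. By (T2), $\mathbb EY\ge\varrho\,\mathbb E\|g\|-\mathbb E\operatorname{dist}(\varrho h,\mathcal B)\ge c\sqrt P$, where $g\in\mathbb R^P$ and $h\in\mathbb R^n$. Since $Y$ is 1-Lipschitz in $A$, (T1) finishes the proof. □

In particular, a target exists for every prefix of the stream, and the writer can choose one from that prefix alone.

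### D.2 Proof of Takeaway 1: the ratchet

**Lemma D.5 (Ratchet inequality).** *Fix $\alpha_0>1$ and $0<\tau'<\tau_c(\alpha_0)$, and let $n=\lfloor\alpha_0P\rfloor$. There are $N_0,\omega>0$ with the following property. Define*

$$H_\vartheta(G,a,u)=\max_{\nu\ge0,\ \|\nu\|\le N_0\sqrt n}\frac{\langle\mathbf 1-\nu,\,Gu+\vartheta\rangle}{n}-\tau'\frac{\langle a,u\rangle}{\sqrt P}-\omega\|u\|.$$

*For all $B,\gamma>0$ there is $c>0$, independent of $k$, such that for large $P$ and every fixed $\vartheta$ with $\|\vartheta\|\le B\sqrt P$,*

$$\Pr\Big[\min_{\|\sum_ju^j(u^j)^\top\|\le B^2}\ \frac1k\sum_{j=1}^kH_\vartheta(G,a^j,u^j)<-\gamma\Big]\le e^{-ckP}. \tag{4}$$

*Here $G\in\mathbb R^{n\times P}$ and $a^1,\dots,a^k\in\mathbb R^P$ are independent and standard Gaussian.*

*Proof. Step 1 (expectation).* Let $b=\Phi^{-1}(1/\alpha_0)$ and $N_0=1+\|(b-Z)_+\|_{L^2}/\mu$. Apply (T2) to $\min_{\|u\|\le B}H_\vartheta(G,a,u)$, appending $a$ to $G$ as a row and using

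$$\ell=\big((\mathbf 1-\nu)/n,\ -\tau'/\sqrt P\big).$$

The $Z$ term changes the expectation by $O(P^{-1/2})$.

On the right side of (T2), choose $\nu_s=(b-g_s)_+/\mu$. This is feasible w.h.p., and otherwise we take $\nu=0$. By Lemma D.1 and the law of large numbers,

$$\langle g,\ell\rangle\to\frac1{\alpha_0\mu},\qquad P\|\ell\|^2\to\frac{1/\alpha_0-\theta\mu}{\alpha_0\mu^2}+\tau'^2=\frac1{(\alpha_0\mu)^2}-\big(\tau_c(\alpha_0)^2-\tau'^2\big).$$

Hence $\langle g,\ell\rangle-\|\ell\|\|h\|$ has a positive limit, which we take as $\omega$. For every $\|u\|\le B$, the auxiliary objective is at least

$$-B\,\big|\langle g,\ell\rangle-\|\ell\|\|h\|-\omega\big|+\langle\mathbf 1-\nu,\vartheta\rangle/n.$$

The variables $1-(b-g_s)_+/\mu$ are independent and centered, so the last term tends to zero in probability, uniformly in $\vartheta$. Both terms are bounded by $C(1+(\|g\|+\|h\|)/\sqrt P)$. Therefore $\mathbb E\min_{\|u\|\le B}H_\vartheta\ge-o(1)$.

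The constraint in (4) implies $\|u^j\|\le B$. So the minimum in (4) also has expectation at least $-o(1)$.

*Step 2 (concentration).* For an admissible tuple and a perturbation $\Delta G$,

$$\frac1k\sum_j\|\Delta G\,u^j\|\le\Big(\frac1k\sum_j\|\Delta G\,u^j\|^2\Big)^{1/2}\le\frac{B\|\Delta G\|_F}{\sqrt k}.$$

Likewise, $k^{-1}\sum_j|\langle\Delta a^j,u^j\rangle|\le Bk^{-1/2}(\sum_j\|\Delta a^j\|^2)^{1/2}$. The minimum is thus $C/\sqrt{kP}$-Lipschitz in all the Gaussian entries, and (T1) gives (4). □

**Theorem 3 (Impossibility).** *Let $\alpha>\alpha_*(\tau)$. The probability of satisfying (A1)–(A3) for $\lfloor\alpha P\rfloor$ facts tends to zero*

(i) *for every writer of the linear memory, even if $\kappa=e^{-o(\sqrt P)}$;*

(ii) *for every regular writer of any memory (1), at any fixed $\kappa>0$.*

*Proof.* Choose $\alpha_0\in(\alpha_*(\tau),\alpha)$ and $\tau'\in(\tau,\tau_c(\alpha_0))$. Put $n=\lfloor\alpha_0P\rfloor$, $n'=\lfloor\alpha P\rfloor$ and $\bar f=n^{-1}\sum_{s\le n}f_s$. We consider the writes $t\in(n,n']$, and show that success is impossible on an event of probability $1-o(1)$.

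**(i)** Let $G$ have rows $a_1,\dots,a_n$. W.h.p., all $\|a_t\|\le2\sqrt P$, and $\bar f(M)\le2\|M\|$ for all $M$. Apply (4) with $k=1$ and $\gamma=\omega/4$, for every $t$ and every $\vartheta=x\mathbf 1$ with $x$ in a finite grid of mesh $\omega/4$ covering $[0,2\tau]$.

For $\delta_t\ne0$, put $u=\delta_t/\|\delta_t\|$ and $y=\langle a_t,u\rangle/\sqrt P\in[0,2]$. Take a grid point $x\in[\tau y,\tau y+\omega/4]$. Safety gives $Gu+x\mathbf 1\ge0$, so the maximum in $H_\vartheta$ is attained at $\nu=0$. Hence $\bar f(u)+x-\tau'y-\omega\ge-\omega/4$, and so $\bar f(u)\ge\omega/2$. Thus

$$\bar f(M_t)-\bar f(M_{t-1})\ge\frac\omega2\|\delta_t\|\ge\frac{\omega r_t}{4\sqrt P}. \tag{5}$$

Given the past, $\langle a_t,M_{t-1}\rangle\le-\|M_{t-1}\|$ has probability at least $\Phi(-1)$. W.h.p. this happens for $cP$ values of $t$. At each of them, recall forces $r_t\ge\|M_{t-1}\|\ge\bar f(M_{t-1})/2$. By (5),

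$$2\ge\bar f(M_{n'})\ge\kappa\big(1+\omega/(8\sqrt P)\big)^{cP}.$$

This is a contradiction for large $P$.

**(ii)** Put $F=(f_s)_{s\le n'}$, $\gamma=(\tau'-\tau)/4$ and $g_t=r_t/\sqrt P$, and assume the event of Lemma D.2. We will choose $\varepsilon$ small and then $k$ large. The constants $B_0,B,c,C$ below depend on neither.

*Step 1 (a uniform event).* Recall implies $\|M_t\|\ge\kappa/L$ for $t\ge n$. Fix an $\varepsilon$-net of the shell $\kappa/L\le\|M\|\le1$, of size at most $(3/\varepsilon)^P$. At a net point $M^\circ$, with $q=\|M^\circ\|^2$, gradients have covariance

$$Q^2=\chi'(q)I+\chi''(q)M^\circ M^{\circ\top}.$$

Its eigenvalues lie between positive constants. Hence $DF(M^\circ)Q^{-1}$ is standard Gaussian, and on our event its norm is at most $C\sqrt P$. Call its first $n$ rows $G$, and its later rows $a^t$.

Apply (4), with $B$ fixed in Step 4, to every net point, every $k$-subset of $(n,n']$, and every $\vartheta$ in an $\varepsilon\sqrt P$-net of the ball of radius $B\sqrt P$. The failure probability is at most

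$$(3/\varepsilon)^P\,(n')^k\,(3B/\varepsilon)^n\,e^{-ckP},$$

which tends to zero for large fixed $k$.

*Step 2 (exceptional writes cluster).* Given the past, $f_t(M_{t-1})\le0$ has probability at least $1/2$. So w.h.p. recall forces $W:=\sum_tg_t\ge c\sqrt P$.

Call $t$ *exceptional* if $g_t>0$ and $\bar f(M_t)-\bar f(M_{t-1})\le\gamma g_t$. Let $W'$ be the sum of $g_t$ over exceptional writes. Safety and $|\bar f|\le L$ give $2L\ge\gamma(W-W')-\tau W'$. Hence $W'\ge cW$.

Each $g_t$ is at most $L\rho_P=o(1)$. We can therefore split the writes into at most $2\Lambda W/\varepsilon+1$ consecutive blocks, each with $\sum g_t\le\varepsilon/\Lambda$. In some block, the exceptional $g_t$ sum to at least $c\varepsilon$, so their number tends to infinity. By regularity, this block has path length at most $\varepsilon$. It lies within $2\varepsilon$ of a net point $M^\circ$.

*Step 3 (linearization).* For an exceptional write in the block, set

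$$v^t=Q\delta_t/g_t,\qquad x^t=\big(f_s(M_t)-f_s(M_{t-1})\big)_{s\le n}\big/g_t.$$

Then $\|v^t\|\le B_0:=C\Lambda$ and $x^t\ge-\tau\mathbf 1$, and the coordinates of $x^t$ have mean at most $\gamma$. Lemma D.2 gives

$$\|Gv^t-x^t\|\le C\varepsilon\sqrt P,\qquad\langle a^t,v^t\rangle\ge(1-C\varepsilon)\sqrt P. \tag{6}$$

*Step 4 (centering).* By Ramsey's theorem, some $k$ of these vectors have all their pairwise inner products in one interval of length $1/k$. Relabel them $v^1,\dots,v^k$. Let $\bar v$ be their mean, and set $u^j=v^j-\bar v$.

The Gram matrix of the $v^j$ is a multiple of $\mathbf 1\mathbf 1^\top$, plus a diagonal matrix of norm at most $2B_0^2$, plus a matrix of norm at most $1$. Centering removes the first term, so $\|\sum_ju^j(u^j)^\top\|\le2B_0^2+1$.

Take $\vartheta=\tau\mathbf 1+G\bar v$, and fix $B$ so that $B^2\ge2B_0^2+1$ and $\|\vartheta\|\le B\sqrt P$. Then $Gu^j+\vartheta=Gv^j+\tau\mathbf 1$. Also $\|k^{-1}\sum_ja^j\|\le C\sqrt{P/k}$, by the operator-norm bound. From (6),

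$$\frac1k\sum_jH_\vartheta(G,a^j,u^j)\le\tau+\gamma-\tau'+C(\varepsilon+k^{-1/2}).$$

Rounding $\vartheta$ to its net adds at most $C\varepsilon$. For small $\varepsilon$ and large $k$, the result is at most $-2\gamma$. This contradicts Step 1. □

**Remark (Age-dependent slack).** Part (i) also covers deterministic, bounded tolerances $\tau_{t,s}\ge0$ whose mean over $s<t$ is at most $\tau$. Take $\alpha_0$ so close to $\alpha$ that $\tau\alpha/\alpha_0<\tau'<\tau_c(\alpha_0)$ is possible. Then use $\vartheta=y'(\tau_{t,s})_{s\le n}$, with $y'\ge y$ on a fine grid. Redistributing tolerance by age therefore cannot beat $\alpha_*(\tau)$.

### D.3 Proof of Takeaway 2: centered writing

**Lemma D.6 (Centered write).** *Let $\alpha_1>1$ and $\tau'>\tau_c(\alpha_1)$, and let $A$ be standard Gaussian with $N=\lceil\alpha_1P\rceil$ rows. There are $\eta,c,C>0$ such that the following holds with probability $1-e^{-cP}$. For every $J$ with $\|J-A\|\le\eta\sqrt P$, some map $v:\mathbb R^P\to\mathbb R^P$ satisfies $\|v(a)\|\le C$ and $-\tau'\mathbf 1\le Jv(a)\le C\mathbf 1$ for all $a$. Moreover, for standard Gaussian $a$,*

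$$\mathbb E_av(a)=0,\qquad\Pr_a\big[\langle a,v(a)\rangle\ge\sqrt P\big]\ge1-e^{-cP}.$$

*Proof. Step 1 (the interference profile).* Take $b$ slightly below $\Phi^{-1}(1/\alpha_1)$, and $b'$ large. Let $x(z)$ be $z$ clipped to $[b,b']$, minus the Gaussian mean of the clipped value. Put $\varphi(z)=x(z)-z$ and $w^2=1-\alpha_1\mathbb E\varphi(Z)^2$. Then

$$\mathbb E\varphi(Z)=0,\qquad x\ge-\theta(b),\qquad\alpha_1\mathbb E\varphi'(Z)^2=\alpha_1\big(\Phi(b)+1-\Phi(b')\big)<1.$$

By Lemma D.1, $w^2\to\alpha_1\theta\mu$ as $b\to\Phi^{-1}(1/\alpha_1)$ and $b'\to\infty$. We may therefore arrange $w>0$ and $\tau_0:=\theta(b)/w<\tau'$. The function $x/w$ takes values in a fixed interval $[-\tau_0,H]$ containing $0$. Write $\mathcal X=[-\tau_0,H]^N$.

*Step 2 (an approximate map).* Fix $\eta\in(0,1/4)$. Constants $C$ below do not depend on it. Run (3). All limiting variances equal $1$, and the Hermite expansion of $\varphi$ gives

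$$1-C_{j+1,j+2}=\tfrac{\alpha_1}2\,\mathbb E\big(\varphi(Z_j)-\varphi(Z_{j+1})\big)^2\le\alpha_1\mathbb E\varphi'(Z)^2\,(1-C_{j,j+1}).$$

So the correlation of consecutive iterates tends to one. Since $Av^m=x(z^m)+\varphi(z^{m-1})-\varphi(z^m)$, for large fixed $m$ the vector $\tilde v=v^m/w$ satisfies w.h.p.

$$\|\tilde v\|\le2/w,\qquad\operatorname{dist}(A\tilde v,\mathcal X)\le\eta\sqrt P,\qquad\langle a,\tilde v\rangle\ge(1-\eta)\sqrt P. \tag{7}$$

Reset $\tilde v$ to zero when (7) fails. Because $\mathbb E\varphi(Z)=0$, all cross-covariances in (T3) vanish. By bounded convergence,

$$\mathbb E_A\|\mathbb E_a\tilde v\|^2=\mathbb E\langle\tilde v(A,a),\tilde v(A,a')\rangle\to0.$$

Hence the matrices $A'$ with $\|\mathbb E_a\tilde v(A',a)\|\le\eta$ and $\Pr_a[(7)]\ge1-\eta$ have measure tending to one.

By (T1), with probability $1-e^{-cP}$ the matrix $A$ is within Frobenius distance $\eta\sqrt P$ of such an $A'$. By (T1) again, all but an $e^{-cP}$ fraction of vectors $a$ are within $\eta\sqrt P$ of some $a'$ satisfying (7) for $A'$. Set $v_1(a)=\tilde v(A',a')$ for a nearest such $a'$, and set $v_1(a)=0$ for the remaining $a$. For every $J$ in the statement,

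$$\|v_1\|\le C,\qquad\operatorname{dist}(Jv_1,\mathcal X)\le C\eta\sqrt P,\qquad\|\mathbb Ev_1\|\le C\eta.$$

Also $\langle a,v_1\rangle\ge(1-C\eta)\sqrt P$ with probability $1-e^{-cP}$.

*Step 3 (exact constraints and exact centering).* Fix $\sigma\in(0,1/5)$ with $(\tau_0+2\sigma)/(1-5\sigma)\le\tau'$. Let $\mathcal M$ be the convex set of means of maps $v$ that satisfy, for all $a$,

$$\|v-v_1\|\le2\sigma,\qquad Jv\in[-\tau_0-2\sigma,\ H+2\sigma]^N. \tag{8}$$

We claim that $0\in\mathcal M$. By separation, it suffices to find, for each $y\ne0$, a map satisfying (8) with $\langle y,\mathbb Ev\rangle<0$.

Normalize $y$ to have norm one in the dual of the norm $\max\{\|e\|,\|Je\|_\infty\}$. Then some $e^*$ has $\|e^*\|\le1$, $\|Je^*\|_\infty\le1$ and $\langle y,e^*\rangle=-1$. By duality,

$$y=y_0+J^\top\lambda,\qquad\|y_0\|+\|\lambda\|_1=1.$$

Order the coordinates by decreasing $|\lambda_j|$. Fix a small $\delta\le\delta_0$ and a large integer $I$, and take $\eta=(\delta2^{-I})^{1/2}$. Let $k_i=2^i\lceil\eta^2P\rceil$ for $0\le i<I$. Since $j|\lambda_j|\le1$,

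$$\sum_ik_i\sum_{j>k_i}\lambda_j^2\le2\sum_jj\lambda_j^2\le2.$$

So some $k\in[\eta^2P,\delta P]$ satisfies $k\|\lambda_{S^c}\|^2\le2/I$, where $S=\{1,\dots,k\}$.

Project $Jv_1(a)$ onto $\mathcal X$, and reset the coordinates in $S$ to zero. The resulting point of $\mathcal X$ is within $C\sqrt k$ of $Jv_1(a)$. Lemma D.3 then gives $v_2(a)$ with $(Jv_2)_S=0$ and $\|v_2-v_1\|\le C\sqrt{k/P}$, such that $Jv_2$ is within $C\sqrt{k/P}$ of $\mathcal X$ in every coordinate.

For small $\delta$, the map $v=v_2+\sigma e^*$ satisfies (8). Since $\|\mathbb Ev_2\|\le C\sqrt{k/P}$,

$$\langle y,\mathbb Ev\rangle=\langle y_0+J^\top\lambda_{S^c},\mathbb Ev_2\rangle-\sigma\le C\big(\sqrt\delta+I^{-1/2}\big)-\sigma.$$

This is negative for suitable $\delta$ and $I$, chosen independently of $y$. The claim follows.

A centered map satisfying (8) has $\langle a,v\rangle\ge(1-C\eta-4\sigma)\sqrt P$ with probability $1-e^{-cP}$. We may assume $C\eta\le\sigma$. Dividing by $1-5\sigma$ finishes the proof. □

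**Theorem 4 (Achievability).**

(i) *Let $\kappa,\tau>0$ and $\alpha<\min\{\alpha_G(\kappa),\alpha_*(\tau)\}$. If $c_1=1$ and $\sum_{j\ge2}j^3\sqrt{c_j}$ is small enough, then $\alpha(\kappa,\tau)\ge\alpha$.*

(ii) *Let $\alpha<1$. If $c_1=1$, and both that sum and $\kappa$ are small enough, then $\alpha(\kappa,0)\ge\alpha$.*

*Proof.* By Lemma D.2, we may assume that the nonlinear part of the score map obeys both derivative bounds with an arbitrarily small constant $\varepsilon$ in place of $L$.

**(i)** Choose $\alpha_1\in(\max\{1,\alpha\},\alpha_*(\tau))$ and $\tau'\in(\tau_c(\alpha_1),\tau)$, and run Algorithm 1. W.h.p. the conclusions of Lemmas D.3, D.4 and D.6 hold at every step. Also $|f_t(M_{t-1})|\le R/4$ at every step w.h.p., since this score is conditionally Gaussian with bounded variance.

We prove by induction that $\|M_t\|\le1-\zeta$, and that all stored scores lie in $[\kappa+\zeta,CR]$. The process is stopped at the first failure.

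*Step 1 (one write).* In line 2, $\|d\|\le3\varepsilon\sqrt P$. For small $\varepsilon$, it follows that

$$\|M+m\|\le1-2\zeta,\qquad h^*:=h+Jm\in[\kappa+2\zeta,\ H_0+\zeta]^{t-1}.$$

Next, $\|\delta^\circ\|\le CR/\sqrt P$. So in line 4, $\|d\|\le CR^2/\sqrt P$, and both $\|e'\|$ and $\|Je'-d\|_\infty$ are at most $CR^2/P$. The second derivative bound gives

$$\|F(M+\delta^\circ+e')-F(M+\delta^\circ)-Je'\|\le CR^3/P.$$

Write $v_t=v(a_t)$. Uniformly in $s<t$,

$$f_s(M_t)=(1-\beta)f_s(M_{t-1})+\beta h_s^*+\tfrac R{\sqrt P}(Jv_t)_s+O(R^3/P), \tag{9}$$

$$M_t=(1-\beta)M_{t-1}+\beta(M_{t-1}+m)+\tfrac R{\sqrt P}v_t+O(R^2/P). \tag{10}$$

*Step 2 (safety and regularity).* The gain differs from $\langle a_t,\delta_t\rangle$ by at most $\varepsilon\sqrt P\|\delta_t\|$. Hence $(1-C\varepsilon-o(1))R\le r_t\le CR$. The write is therefore regular, and the new score lies in $[R/2,CR]$. By (9), no old score falls by more than $(\tau'R+C)/\sqrt P$. This is at most $\tau r_t/\sqrt P$ for small $\varepsilon$ and large $P$.

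*Step 3 (retention).* Unroll (9) from time $s$, and (10) from time $0$. The first two terms of (9) produce a convex combination of numbers in $[\kappa+2\zeta,CR]$. Those of (10) produce a convex combination of vectors of norm at most $1-2\zeta$. The errors total $O(R^3/(P\beta))=o(1)$.

The vector $a_t$ is independent of the past, and $\mathbb E_av(a)=0$. So the remaining terms are martingale differences. After geometric weighting, their squared bounds sum to at most $CR^2/(P\beta)=CR^3/\sqrt P$. By (T4) and a union bound over $s$ and $t$, all these sums are $o(1)$ w.h.p. This closes the induction.

**(ii)** Let $F_t=(f_s)_{s\le t}$ and $A_t=DF_t(0)$, and let $V_t$ be the row space of $A_t$. W.h.p., all $A_t$ with $t\le\alpha P$ have smallest singular value at least $2c_0\sqrt P$, for some $c_0>0$. Take $\varepsilon\le c_0$.

On $V_t\cap\mathbb B$ we have $\|F_t(M)-F_t(M')\|\ge c_0\sqrt P\|M-M'\|$. Moreover, for $\|h\|\le c_0\sqrt P$, the map

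$$M\mapsto A_t^+\big(h-F_t(M)+A_tM\big)$$

is a contraction of $V_t\cap\mathbb B$. Its fixed point solves $F_t(M)=h$.

Set $h_t=\max\{\kappa,f_t(M_{t-1})\}$, and let $M_t$ be the solution for $(h_1,\dots,h_t)$. Old scores never change, and $r_t\ge0$. Since $M_{t-1}\in V_t$, we get $\|\delta_t\|\le r_t/(c_0\sqrt P)$, which is $o(1)$ for all $t$ w.h.p.

It remains to keep $E_t=\sum_{s\le t}h_s^2/P$ below $c_0^2$. We can write $f_t(M_{t-1})^2\le C\|M_{t-1}\|^2Z_t^2\le CE_{t-1}Z_t^2$, with independent standard Gaussians $Z_t$. Thus

$$E_t\le(1+CZ_t^2/P)E_{t-1}+\kappa^2/P.$$

So w.h.p. $E_t\le\kappa^2\exp(C\sum_sZ_s^2/P)\le C\kappa^2$, which suffices for small $\kappa$. □

**Proof of Theorem 2.** Part (a) is Theorem 3(ii). Part (c) follows from Theorem 3(i), Theorem 4(i) and the offline bound $\alpha_G$.

For (b), let $\alpha<\alpha_*(\tau)\le2$. The rescaled scores $f_s(\rho M)/(\rho\sqrt{c_1})$ have linear coefficient one, and their nonlinear part vanishes as $\rho\to0$. Since $\alpha_G(\kappa)\to2$, Theorem 4 applies to them at some positive margin. Safety and regularity survive the rescaling. The original memory therefore attains load $\alpha$ at some positive margin, and hence at every smaller one. □

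### D.4 Proof of Takeaway 3: two separations

**Proposition 5.** *Fix $\kappa>0$ and $\tau\ge0$.*

(i) *In the linear memory, let $u_t$ be the projection of $a_t$ onto $\{u:\langle a_s,u\rangle\ge-\tau\sqrt P\text{ for all }s<t\}$. Let $M_t=M_{t-1}+\eta_tu_t$, with any $\eta_t\ge0$ that gives $f_t(M_t)\ge\kappa$. W.h.p. the state leaves $\mathbb B$ within $CP^{2/3}$ writes.*

(ii) *For every $\alpha$ and all large $p$, the memory $\chi(q)=q^p$ w.h.p. has a state that recalls $\lfloor\alpha P\rfloor$ facts.*

At $\tau=0$, the direction in (i) is that of GEM and of ParetoMem's oracle.

*Proof.* **(i)** Let $n=\lceil C_2P^{2/3}\rceil$ and $n<t\le2n$. Let $A$ hold the old rows, and put $z=Aa_t$ and $E=AA^\top-PI$. W.h.p., for all such $t$, $\|E\|\le C\sqrt{nP}$ and $\|z\|\le C\sqrt{nP}$.

The optimality conditions give $u_t=a_t+A^\top\lambda$ with $\lambda\ge0$, and

$$(Au_t)_s=\max\{z_s+(E\lambda)_s,\ -\tau\sqrt P\}.$$

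They also give $\lambda^\top AA^\top\lambda\le-\lambda^\top z$. Hence $\|\lambda\|\le2\|z\|/P$, and $\|E\lambda\|=o(\sqrt{nP})$.

Given $a_t$, the $z_s$ are independent $N(0,\|a_t\|^2)$ variables, and $\mathbb E\max\{Z,-\tau\}>0$. So w.h.p. $\sum_{s\le n}\langle a_s,u_t\rangle\ge cn\sqrt P$ for all these $t$.

At least $n/3$ of the writes have $f_t(M_{t-1})\le0$ w.h.p. Since $\|u_t\|\le\|a_t\|$, each of them needs $\eta_t\ge\kappa/(2P)$. Therefore

$$\Big\langle\sum_{s\le n}a_s,\ M_{2n}-M_n\Big\rangle\ge c\kappa n^2/\sqrt P.$$

If both states lie in $\mathbb B$, the left side is at most $4\sqrt{nP}$ w.h.p. This is impossible for large $C_2$.

**(ii)** Let $X$ be the uniform measure of the unit vectors that recall all facts. For standard Gaussians with correlation $\rho$, the Hermite expansion gives $\Pr[Z,Z'\ge\kappa]\le(1+C|\rho|)\Pr[Z\ge\kappa]^2$. Thus

$$\mathbb EX^2/(\mathbb EX)^2\le\mathbb E\exp(C\alpha P|q|^p),$$

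where $q$ has density proportional to $(1-q^2)^{(P-3)/2}$. For large $p\ge3$, we have $C\alpha|q|^p\le-\frac14\log(1-q^2)$ on $(-1,1)$. After substituting $q=x/\sqrt P$, dominated convergence shows that the right side tends to one. Hence $\Pr[X>0]\to1$. □

## E LIMITATIONS AND FUTURE WORK

**Model.** The facts are independent and Gaussian, and each is a separate objective. Trained backbones, sparse features, and safety imposed only on averages over many facts may behave differently.

**Cases left open.** The nonlinear impossibility theorem assumes regular writes, and we prove it tight only for $c_1>0$, small margins and $\tau\le1/\sqrt2$. At exactly $\tau=0$, we determine the small-margin limit but not the capacity at each fixed margin.

**Algorithms.** Algorithm 1 retains all past facts, and we make no claim about its running time. Proposition 5(i) stops at the boundary of $\mathbb B$. Rescaling there lets writing continue, but it lowers old scores and so spends tolerance. Whether a writer with a small buffer can approach $\alpha_*(\tau)$ remains open.
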